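# A FLOW ALGORITHM FOR THE RELAXED TOOL MODULE DESIGN PROBLEM WITH SEVERAL CAPACITY CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract** A tool module for an NC machine tool may be limited by several resources at once. Hirabayashi, Suzuki and Tsuchiya gave a finite network flow algorithm for the LP relaxation of the optimal tool module design problem when only the number of tools is limited. In this paper, the relaxation is considered under $d$ capacity constraints with arbitrary real coefficients. Let $p$ be the number of tools and parts, and $q$ the number of the other inequalities. A deterministic algorithm is given which finds exact primal and dual optimal solutions in $d^{O(d)}p\,q^{1+o(1)}$ arithmetic operations, independently of the numerical data. Thus, for every fixed $d$, the cost is within a factor $q^{o(1)}$ of the $O(pq)$ bound for one maximum flow with real capacities. The result also holds for arbitrary acyclic precedence graphs.

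## 1. Introduction

An NC machine tool can run without a set-up as long as its magazine holds every tool that the incoming parts require. The choice of these tools is seldom restricted by their number alone. A wide cutter occupies several pockets, the magazine tolerates only a certain weight, and the budget for tools and the time for presetting them are limited. Each restriction adds a linear inequality to the design problem.

The *optimal tool module design problem* (OTMP) was formulated by Hirabayashi, Suzuki and Tsuchiya [11]. Let $M=\{1,\dots,m\}$ be the tools and $N=\{1,\dots,n\}$ the parts, and let $(i,j)\in E$ mean that part $j$ needs tool $i$. The problem is to choose at most $k$ tools so that the parts which can be processed have the largest total profit. Their branch and bound method rests on Theorem 3 of [11]: a primal-dual flow algorithm, Algorithm D, solves the LP relaxation and its dual in finitely many steps. We put $p=m+n$ and $q=|E|+2p$.

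For one constraint with nonnegative coefficients, the parametric flow algorithm of [9] solves the relaxation in $O(pq\log q)$ operations. See [2] for unbalanced bipartite graphs and [8] for a recent structural study. With no capacity constraint, the problem is a maximum flow problem. It takes $O(pq)$ operations [14], or $p^{\omega+o(1)}$ with $\omega$ the exponent of matrix multiplication [7].

For $d\ge2$ constraints, the decomposition method of [3] is successful in practice, but the known bounds that are independent of the data are much larger. The closest work is the multidimensional parametric search of Norton, Plotkin and Tardos [13], refined in [1]. There, each constraint multiplies the running time roughly by the number of successive rounds of comparisons in the flow algorithm being simulated. A sequential flow algorithm gives about $(pq)^{d+1}$, and even the recent parallel algorithm [12] has a depth bound of about $q$. The bound of Tardos [16] depends on the length of the constraint coefficients. General linear programming has lately been shown to be strongly polynomial, but the bound in [17], which credits the first such algorithm to OpenAI (2026), has a term of degree 50.

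In this paper, we extend Theorem 3 of [11] to $d$ constraints with arbitrary real coefficients, and replace finiteness by the deterministic bound
$$d^{O(d)}\,p\,q^{1+o(1)} .$$
This is $p\,q^{1+o(1)}$ for fixed $d$, and indeed for $d=o(\log q/\log\log q)$. For every fixed $d\ge2$, it improves by a polynomial factor on all the data-independent bounds in $p$ and $q$ that we know in the literature. It does not improve on [9] for one nonnegative constraint.

Three known ideas are used. From Clarkson [6] we take the observation that every wrong solution violates one of a few fixed constraints. From Tardos [16] and Orlin [14] we take the idea of making an inequality tight when its multiplier is large. The repeated merging and halving of lists of half-spaces is a technique of computational geometry, used for example in [5]. Our contribution is to attach a face of the feasible polytope to each cell of such a list, and to rebuild these faces after a halving with almost no loss of progress, using only flows with short integer capacities.

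## 2. Description of the Problem

Let $I(j)=\{i\mid(i,j)\in E\}$ and $J(i)=\{j\mid(i,j)\in E\}$, and assume $I(j)\neq\emptyset$ for all $j$. Part $j$ has profit $\pi_j\ge0$. There are $d\ge1$ resources. Resource $h$ has capacity $k_h\ge0$, and tool $i$ uses the amount $a_{hi}$, a real number of either sign. The LP relaxation is

$$(\bar P_d)\qquad\begin{aligned}&\text{maximize}&&\sum_{j\in N}\pi_jv_j\\&\text{subject to}&&v_j\le u_i,&&(i,j)\in E,\\&&&\sum_{i\in M}a_{hi}u_i\le k_h,&&h=1,\dots,d,\\&&&0\le u_i\le1,\quad0\le v_j\le1,&&i\in M,\ j\in N.\end{aligned}$$

Its dual, written as in [11], is

$$(\bar D_d)\qquad\begin{aligned}&\text{minimize}&&\sum_hk_h\lambda_h+\sum_{i\in M}\mu_i\\&\text{subject to}&&\sum_{i\in I(j)}x_{ij}=\pi_j,&&j\in N,\\&&&\sum_{j\in J(i)}x_{ij}\le\sum_ha_{hi}\lambda_h+\mu_i,&&i\in M,\\&&&x\ge0,\quad\lambda\ge0,\quad\mu\ge0.\end{aligned}$$

The problems $(\bar P)$ and $(\bar D)$ of [11] are the case $d=1$, $a_{1i}=1$.

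Algorithm D gives a common value to all fractional tools, and this is no longer possible when $d=2$. For example, let $E=\{(1,1),(2,2)\}$ and $\pi=(1,1)$, with the constraints $2u_1+u_2\le2$ and $u_1+3u_2\le3$. The only optimal solution is $u=v=(3/5,4/5)$.

We count an addition, subtraction, multiplication, division or comparison as one operation. The symbol $\log$ has base 2. A quantity is called *small* if it is at most $(d\log q)^{O(1)}$, and a rational number is *short* if its binary length is small. The following results will be used. All the algorithms in them are deterministic.

**(F1)** A maximum flow in a network with $O(p)$ nodes and $O(q)$ arcs can be found in $O(pq)$ operations for real capacities [14]. For integer capacities, it can be found in time $q^{1+o(1)}$ times a polynomial in their length [4].

**(F2)** An LP with $t$ variables and $s$ constraints, with a lexicographic objective if desired, can be solved in $t^{O(t)}s$ operations. A basis, that is, a set of at most $t$ constraints determining the lexicographic optimum, is obtained as well [5].

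**(F3)** The central-cut ellipsoid method [10, Theorem 3.2.1] starts with a ball of rational radius in $\mathbb R^t$ and a rational $\nu>0$. In each iteration it produces a rational point $y$ and is given a rational vector $g\ne0$. When it ends, the points $y'$ of the ball that satisfy $gy'\ge gy$ for all iterations form a set of volume at most $\nu$. The number of iterations and the length of each $y$ are polynomial in $t$ and the lengths of the radius and $\nu$. The time is polynomial in these and the lengths of the vectors $g$.

**(F4)** For a rational polytope with a known bound on the length of each vertex, or of each defining inequality, exact linear optimization and exact separation reduce to each other. The reductions are polynomial in the dimension, this bound and the length of the query [10, Theorem 6.4.9].

## 3. Structure of the Relaxation Problem

Write $z=(u,v)\in\mathbb R^p$, and write $(\bar P_d)$ as
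$$\max\{cz\mid z\in Q,\ Az\le k\},\qquad Q=\{z\mid s_e(z)\ge0,\ e=1,\dots,q\}.$$
The *slacks* $s_e$ are the functions $u_i-v_j$ for $(i,j)\in E$, and $z_a$ and $1-z_a$ for every node $a$. They take values in $[0,1]$ on $Q$.

A face $G$ of $Q$ is specified by a set of slacks that are required to vanish. The empty set is a face, with $\dim\emptyset=-\infty$. A slack is *free* on $G$ if it is not identically zero there.

To describe $G$, form a digraph on the $p$ nodes and two further nodes representing the constants 0 and 1. Each inequality $z_a\le z_b$ of $Q$ gives an arc $a\to b$, and each vanishing slack also gives the reverse arc. If 0 and 1 lie in the same strong component, then $G$ is empty. Otherwise, let $K_1,\dots,K_r$ be the remaining strong components in topological order. We call them the *classes* of $G$.

Let $z^0$ be equal to $i/q$ on $K_i$, and to 0 and 1 on the components of 0 and 1. A slack inside a component vanishes on $G$, and every other slack is at least $1/q$ at $z^0$. Hence $\dim G=r$, and each point of the affine hull $\operatorname{aff}G$ has a unique expression
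$$z=z^0+\sum_{i=1}^r\xi_i(z)\mathbf 1_{K_i},$$
with $|\xi_i(z)|\le1$ for $z\in G$. This description is found in $O(q)$ operations. The case $r=0$ shows that the vertices of $Q$ are 0-1 vectors.

Let $0<\delta<1$. A point $z\in Q$ is *$\delta$-clean* if each slack at $z$ is zero or greater than $\delta$. A point $z\in\operatorname{aff}G$ is *$\delta$-deep in $G$* if each slack that is free on $G$ is greater than $\delta$ at $z$. The following properties are immediate.

- Every vertex of $Q$ is $\delta$-clean.
- The $\delta$-deep points of $G$ are $\delta$-clean, and form a convex, relatively open subset of $\operatorname{aff}G$.
- A face containing a $\delta$-deep point of $G$ contains $G$.

The next lemma is Picard's reduction [15], with its dual solution made explicit.

**Lemma 1.** Let $\gamma$ be an affine function on a nonempty face $G$. One maximum flow computation gives $\sigma=\max_G\gamma$, a vertex attaining it, and numbers $f_e\ge0$, which are zero unless $s_e$ is free on $G$, such that
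$$\sigma-\gamma(z)=\sum_ef_es_e(z),\qquad z\in\operatorname{aff}G.\tag{3.1}$$

**Proof:** Apart from a constant, $\gamma(z)=\sum_K\gamma_Kz_K$, where $z_K$ is the value of $z$ on class $K$. Join a source to $K$ with capacity $\max(\gamma_K,0)$, and $K$ to a sink with capacity $\max(-\gamma_K,0)$. Give infinite capacity to the arcs between distinct classes. For a maximum flow $f$, let $\rho_K^+$ and $\rho_K^-$ be the unused source and sink capacities at $K$. Flow conservation gives
$$\sum_K\rho^+_K-\sum_K\gamma_Kz_K=\sum_K\rho_K^+(1-z_K)+\sum_K\rho_K^-z_K+\sum_{a\to b}f_{ab}(z_b-z_a).$$
The right side is a nonnegative combination of free slacks. It vanishes at the vertex which is 1 exactly on the classes reachable from the source in the residual network. □

For a finite set $Z\subset Q$, consider the restricted dual problem

$$(R_Z)\qquad\begin{aligned}&\text{lexicographically minimize}&&(\zeta,\lambda_1,\dots,\lambda_d)\\&\text{subject to}&&\zeta\ge cz+\lambda(k-Az),\quad z\in Z\cup\{0\},\\&&&\lambda\ge0.\end{aligned}$$

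It has a solution, because the constraint for the feasible point $0$ bounds $\zeta$ from below. Let $(\zeta^*,\lambda^*)$ be the solution when $Z$ consists of all vertices of $Q$. By LP duality, $\zeta^*$ is the optimal value of $(\bar P_d)$. Since $(\zeta^*,\lambda^*)$ is feasible for every $(R_Z)$, no solution of an $(R_Z)$ is lexicographically larger. The following standard fact is the starting point of Clarkson's method [6].

**Lemma 2.** There is a set $Z^*$ of at most $d+1$ vertices of $Q$ with the following property. If $\lambda\ge0$ and $(\zeta,\lambda)$ is lexicographically smaller than $(\zeta^*,\lambda^*)$, then $cz+\lambda(k-Az)>\zeta$ for some $z\in Z^*$.

**Proof:** These pairs $(\zeta,\lambda)$ form a convex set $X\subset\mathbb R^{d+1}$. The set $X$ and the half-spaces given by the vertex constraints have no common point. By Helly's theorem, at most $d+2$ of these sets already have no common point. One of them is $X$, since all the others contain $(\zeta^*,\lambda^*)$. □

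We put $\varphi(z)=(cz,Az)\in\mathbb R^{d+1}$. From now on, a *half-space* means an open set $\{\tau\in\mathbb R^{d+1}\mid w\tau>\theta\}$ with $w\neq0$. A half-space *covers* $z$ if it contains $\varphi(z)$.

## 4. Algorithm for Reducing a Face

Let
$$L=\lceil\log p\rceil,\qquad\delta_\ell=(20q^2)^{\ell-L-1}\quad(\ell=-1,0,\dots,L).$$
These numbers are short.

The algorithm of this section is interactive. It repeatedly *shows* a few points of a face $G$ and waits for an *answer*, which may be any half-space covering none of the points just shown. After a small number of answers, the points of $G$ covered by all of them must lie near the boundary of $G$. A flow then identifies one slack which is nearly zero at all these points.

We first normalize $\varphi$ on $G$. Let $t\le d+1$ be the rank of the matrix with columns $\varphi(\mathbf 1_{K_1}),\dots,\varphi(\mathbf 1_{K_r})$. Process its rows in turn. A zero row is discarded. Any other row is divided by an entry of largest absolute value, and the column of this entry is cleared in the other rows. Each later pivot at most doubles the largest entry of a processed row. The resulting $t\times r$ matrix $\Gamma$ has the same row space, has entries of absolute value at most $2^d$, and is the identity on its pivot columns.

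Suppose $t\ge1$. Let $Z_0$ consist of the $2t$ points $z^0\pm\mathbf 1_K/(2q)$, where $K$ runs over the pivot classes. Let $H$ be a half-space covering no point of $Z_0$. On $\operatorname{aff}G$, the condition of being covered by $H$ has the form $g'\Gamma\xi(z)>\theta'$, and $Z_0$ gives $\theta'\ge\|g'\|_\infty/(2q)$. Put $g=g'/\theta'$ if $\theta'>0$, and $g=0$ otherwise. Then $\|g\|_\infty\le2q$, and
$$H\text{ covers }z\iff g\Gamma\xi(z)>1,\qquad z\in\operatorname{aff}G.\tag{4.1}$$

For the given level $\ell\in\{0,\dots,L\}$, let $\eta=\delta_\ell/(10q)$. Let $b$ be the least integer with $(d+1)p(2^d+2q)2^{-b}\le\eta$. A hat denotes truncation of each entry toward zero to a multiple of $2^{-b}$. By binary search, this takes a small number of comparisons per entry. We have
$$|g\Gamma\xi(z)-\hat g\hat\Gamma\xi(z)|\le\eta,\qquad z\in G.\tag{4.2}$$
Finally, put
$$Y=\{\hat\Gamma\xi(z)\mid z\in G\},\qquad W=4(d+1)pq\,2^d,\qquad\nu=\frac1{2\,t!}\Bigl(\frac{\eta}{Wq}\Bigr)^t.$$
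The polytope $Y$ lies in $[-p2^d,p2^d]^t$.

**Algorithm SHRINK$(G,\ell)$.**

(step 1) If $t=0$, show $z^0$, take one answer and return $\emptyset$. Otherwise, start the method (F3) with $\nu$ and the ball of radius $(d+1)p2^d$ about the origin.

(step 2) If the ellipsoid method has ended, go to step 4. Otherwise, let $y$ be its present point. If $y\notin Y$, give it a vector $g$ with $gy'>gy$ for all $y'\in Y$, and repeat step 2.

(step 3) Find $z\in G$ with $\hat\Gamma\xi(z)=y$. Show $Z_0$ and the point $\eta z^0+(1-\eta)z$. Express the answer by $g$ as in (4.1). If $\hat g=0$, return $\emptyset$. Otherwise, record $\hat g$, give it to the ellipsoid method and go to step 2.

(step 4) Find a convex combination $\bar g$ of the recorded vectors with $\max_{y\in Y}\bar gy\le1+4\eta$. Apply Lemma 1 to $\gamma(z)=\bar g\hat\Gamma\xi(z)$. If $\sigma\le1-\eta$, return $\emptyset$. Otherwise, choose $e$ with the largest $f_e$ and return $\{z\in G\mid s_e(z)=0\}$.

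**Theorem 1.** There is a small positive integer $R$, computable from $d,p,q$, such that the following holds for every nonempty face $G$, every $\ell\in\{0,\dots,L\}$ and every sequence of answers.

1. SHRINK$(G,\ell)$ shows at most $2d+3$ points at a time. They are $\delta_{\ell-1}$-deep in $G$ and have short coordinates.
2. After at least one and at most $R$ answers, it returns a face $G'\subsetneq G$. This face contains every $\delta_\ell$-clean point of $G$ that is covered by all the answers.
3. It uses a small number of maximum flows with short integer capacities, and a small multiple of $q$ other operations.

**Proof:** If $t=0$, then $\varphi$ is constant on $G$, so the answer covers no point of $G$ and the assertions are clear. Let $t\ge1$. At a shown point, every free slack is at least $\min\{1/(2q),\eta/q\}>\delta_{\ell-1}$. The iteration bound in (F3) is small, and we take for $R$ its maximum over $t$ and $\ell$. If $\hat g=0$ in step 3, then by (4.1) and (4.2) the answer covers no point of $G$, and $\emptyset$ is a correct output.

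We show that $\bar g$ exists in step 4. Since the last point shown in step 3 is not covered, we have $(1-\eta)g\Gamma\xi(z)\le1$. Thus $g\Gamma\xi(z)\le1+2\eta$, and $\hat gy\le1+3\eta$. It follows that every cut given to the ellipsoid method is satisfied by
$$Y'=\{y'\in Y\mid\hat gy'\ge1+3\eta\text{ for all recorded }\hat g\}.$$
Hence $\operatorname{vol}Y'\le\nu$.

On the other hand, $Y$ contains $\pm1/(2q)$ times each unit vector, so $\operatorname{vol}Y\ge q^{-t}/t!$. In particular $Y'\ne Y$, and at least one answer has been received. Each $\hat g$ varies by at most $W$ over $Y$. If some $y^0\in Y$ satisfied $\hat gy^0\ge1+4\eta$ for all recorded $\hat g$, then $Y'$ would contain $y^0+(\eta/W)(Y-y^0)$, whose volume is at least $2\nu$. Therefore no such $y^0$ exists, and the minimax theorem gives $\bar g$.

Now let $z\in G$ be covered by all the answers. By (4.1) and (4.2), $\gamma(z)>1-\eta$. So no such $z$ exists if $\sigma\le1-\eta$. Otherwise, (3.1) at $z^0$ gives $\sum_ef_es_e(z^0)=\sigma>1/2$. The chosen slack therefore has $f_e>1/(2q)$. It is free, so $G'\ne G$. By (3.1) at $z$,
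$$f_es_e(z)\le\sigma-\gamma(z)<5\eta,$$
and hence $s_e(z)<10q\eta=\delta_\ell$. If $z$ is $\delta_\ell$-clean, then $s_e(z)=0$. This proves 2.

It remains to implement the steps. The images in $Y$ of the vertices of $G$ have short coordinates. A short linear objective on $Y$ gives class weights with short numerators and a short common denominator. By Lemma 1 it is maximized with one flow having short integer capacities, where infinite capacities are replaced by a number exceeding the sum of the others. By (F4), separation over $Y$ takes a small number of such calls.

Suppose that the separation algorithm declares $y\in Y$. We may assume that it has made at least one call. Then $y$ lies in the convex hull of the points returned by its calls, because the same replies and the same length bound are valid for that hull. An LP of small size gives short coefficients expressing $y$. The same combination of the corresponding vertices of $G$ is the point $z$ of step 3, and it has short coordinates.

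In step 4, the admissible coefficient vectors form a polytope of dimension at most $R$, defined by short inequalities. Separation over it is optimization over $Y$, so (F4) gives a short $\bar g$ with a small number of flows. The remaining work is a small number of passes over the graph and the matrix $\Gamma$. □

## 5. Algorithm for Solving $(\bar P_d)$ and $(\bar D_d)$

Let $S$ be a list of half-spaces, with repetitions allowed. We write $S(\tau)$ for the number of members containing $\tau$, and $S+S'$ for the concatenation of two lists. A *cell* of $S$ is a maximal nonempty set of points of $\mathbb R^{d+1}$ that lie in exactly the same members.

A list of $s$ half-spaces has at most $(s+1)^{d+1}$ cells. Indeed, choose a point in each cell and raise every threshold slightly. The chosen points then lie in distinct open regions of an arrangement of $s$ hyperplanes. The cells can be listed by adding one half-space at a time and testing each of the two pieces by an LP with $d+2$ variables.

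A *face assignment* $F$ for $S$ gives a face of $Q$ to each cell. We write $F(\tau)$ for the face of the cell containing $\tau$.

The outline of the algorithm is as follows. Each cell runs its own copy of SHRINK. In one *round*, we solve $(R_Z)$ for all the points being shown, and use the half-space of violated constraints as an answer in the cells inside it. If the solution is wrong, this half-space covers a vertex of $Z^*$. Such a vertex never leaves the face of its own cell, so it cannot be covered too often.

Keeping all the half-spaces would create too many cells. Hence we repeatedly replace two lists by one list of half their total length, and rebuild the faces for the new cells.

Put
$$\varepsilon=\frac1{4(d+1)(L+1)}.$$
Let $B$ be the least power of two with
$$\varepsilon B\ge R,\qquad\varepsilon^2B\ge1+(d+1)\log(4B),$$
and let $T=2^LB$. The number $B$ is small. The following halving lemma is of a standard type (see [5]).

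**Lemma 3.** Given lists $S_1,S_2$ of $B$ half-spaces each, one can select a list $S'$ of $B$ of their members, in $(d\log q)^{O(d)}$ operations, such that
$$|S_1(\tau)+S_2(\tau)-2S'(\tau)|\le2\varepsilon B\quad\text{for all }\tau.\tag{5.1}$$

**Proof:** Pair the $i$-th members of the two lists, and choose one from each pair in order. For a cell $C$ of $S_1+S_2$, let $\chi_i(C)\in\{-1,0,1\}$ be the indicator of the chosen member minus that of the rejected member. Make the $j$-th choice so as to minimize
$$\Phi_j=\sum_C\Bigl(\prod_{i\le j}(1+\varepsilon\chi_i(C))+\prod_{i\le j}(1-\varepsilon\chi_i(C))\Bigr).$$
The two possible values have average $\Phi_{j-1}$. Hence $\Phi_B\le2(2B+1)^{d+1}\le\exp(\varepsilon^2B)$. Since $\ln(1+x)\ge x-x^2$ for $|x|\le1/2$, every cell satisfies
$$\varepsilon\Bigl|\sum_i\chi_i(C)\Bigr|-\varepsilon^2B\le\varepsilon^2B.$$
This is (5.1). □

The next procedure receives a list $S$ with a face assignment $F$. It performs $2^\ell B$ rounds, and returns a list $S'$ of $B$ half-spaces with a face assignment $F'$ for $S+S'$. For the returned list we write
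$$\kappa_\ell(\tau)=\frac{2^\ell}R\bigl(S'(\tau)-(\ell+1)\varepsilon B\bigr).$$

**Procedure BLOCK$(\ell,S,F)$.**

(step 1) If $\ell\ge1$, go to step 4. Otherwise, let $S'$ be empty and $F'=F$. In each cell with a nonempty face $G$, start SHRINK$(G,0)$.

(step 2) Perform a round as follows. Let $Z$ be the set of points now being shown in all the cells, and let $(\zeta,\lambda)$ solve $(R_Z)$. Append to $S'$ the half-space
$$H=\Bigl\{(\tau_0,\dots,\tau_d)\Bigm|\tau_0+\sum_{h=1}^d\lambda_h(k_h-\tau_h)>\zeta\Bigr\},$$
which covers no point of $Z$.

(step 3) Split each cell $C$ into $C\setminus H$ and $C\cap H$, discarding empty pieces. Both pieces inherit the face and the state of the running copy. Give the answer $H$ to the copy in $C\cap H$. If it stops, its output becomes the face of that cell, and a new copy at level 0 is started there if the output is nonempty. If $S'$ has fewer than $B$ members, go to step 2. Otherwise, discard the running copies and return $(S',F')$.

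(step 4) Compute
$$(S_1,F_1)=\text{BLOCK}(\ell-1,S,F),\qquad(S_2,F_2)=\text{BLOCK}(\ell-1,S+S_1,F_1).$$
Obtain $S'$ from $S_1,S_2$ by Lemma 3.

(step 5) For each cell $C$ of $S+S'$, take $\tau\in C$ and let $G=F(\tau)$. As long as
$$G\ne\emptyset\quad\text{and}\quad\dim G>\dim F(\tau)-\kappa_\ell(\tau),\tag{5.2}$$
do the following. If $C\cap\varphi(\operatorname{aff}G)=\emptyset$, let $G=\emptyset$. Otherwise, run SHRINK$(G,\ell)$, always answering with a half-space that contains $C$, and replace $G$ by the output. The final $G$ is the value of $F'$ on $C$. When all the cells are done, return $(S',F')$.

**Algorithm D\*.**

(step 1) Call BLOCK$(L,S,F)$ with the empty list $S$ and $F\equiv Q$. Keep the lexicographically largest solution $(\zeta,\lambda)$ found in the $T$ rounds, with a basis for it.

(step 2) Maximize $cz$ subject to $Az\le k$ over the convex hull of $0$ and the points belonging to this basis. Output the maximizer $(u,v)$.

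(step 3) Apply Lemma 1 to $\gamma(z)=(c-\lambda A)z$ on $Q$. Let $x_{ij}$ and $\mu_i$ be the multipliers of $u_i-v_j$ and $1-u_i$. For each $j$, choose one $i\in I(j)$, and add the multiplier of $1-v_j$ to both $x_{ij}$ and $\mu_i$. Then decrease the $x_{ij}$, keeping them nonnegative, until $\sum_{i\in I(j)}x_{ij}=\pi_j$ for each $j$. Output $(x,\lambda,\mu)$.

We now prove that the answers required in step 5 of BLOCK exist, and that the algorithm is correct.

**Lemma 4.** Procedure BLOCK$(\ell,S,F)$ can always be carried out. If $U$ is the list of all $2^\ell B$ half-spaces generated in its rounds, then the following holds.

(a) $|U(\tau)-2^\ell S'(\tau)|\le\ell\varepsilon2^\ell B$ for all $\tau$.

(b) If $z$ is $\delta_\ell$-clean and $z\in F(\varphi(z))$, then $z\in F'(\varphi(z))$.

(c) $\dim F'(\tau)\le\dim F(\tau)-\kappa_\ell(\tau)$ for all $\tau$.

**Proof:** We use induction on $\ell$. For $\ell=0$ we have $U=S'$, which gives (a). Follow the successive cells containing a point $\tau$. Until their face becomes empty, their copies receive as answers exactly the members of $S'$ that contain $\tau$. Taking $\tau=\varphi(z)$, Theorem 1 gives (b). Moreover, either the face becomes empty, or at least $\lfloor S'(\tau)/R\rfloor$ runs are completed, each of which lowers the dimension. Since $\varepsilon B\ge R$, this gives (c).

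Let $\ell\ge1$. By induction and (5.1), the left side of (a) is at most
$$2(\ell-1)\varepsilon2^{\ell-1}B+2^{\ell-1}\cdot2\varepsilon B=\ell\varepsilon2^\ell B.$$
Applying (c) to the two recursive calls and then using (5.1), we obtain, for every $\tau$,
$$\begin{aligned}\dim F_2(\tau)&\le\dim F(\tau)-\frac{2^{\ell-1}}R\bigl(S_1(\tau)+S_2(\tau)-2\ell\varepsilon B\bigr)\\&\le\dim F(\tau)-\kappa_\ell(\tau).\end{aligned}\tag{5.3}$$

Consider a cell $C$ and a face $G$ for which SHRINK is run in step 5. Both $F$ and $\kappa_\ell$ are constant on $C$, and $G$ is contained in this value of $F$. Suppose that $z$ is $\delta_{\ell-1}$-deep in $G$ and $\varphi(z)\in C$. Then $z$ is $\delta_{\ell-1}$-clean and lies in $F(\varphi(z))$. By (b) for the two recursive calls, $z\in F_2(\varphi(z))$. Since $z$ is deep, $G\subset F_2(\varphi(z))$, which contradicts (5.2) and (5.3). So no such $z$ exists.

Let $\bar C=\{\tau\mid w_i\tau\ge\theta_i\text{ for all }i\}$ be obtained by making all the inequalities of $C$ weak. No $\delta_{\ell-1}$-deep point $z$ of $G$ is mapped into $\bar C$ either. Indeed, there is $z'\in\operatorname{aff}G$ with $\varphi(z')\in C$, and moving $z$ slightly toward $z'$ would give a deep point mapped into $C$.

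By Theorem 1, every convex combination of the points being shown is $\delta_{\ell-1}$-deep. Thus $\min_i(w_i\varphi(z)-\theta_i)<0$ throughout their convex hull. By the minimax theorem, some convex combination $(w,\theta)$ of the pairs $(w_i,\theta_i)$ satisfies $w\varphi(z)<\theta$ at all the shown points. We have $w\tau\ge\theta$ on $C$, and in particular $w\neq0$. Therefore
$$\{\tau\mid w\tau>\max_{z\text{ shown}}w\varphi(z)\}\tag{5.4}$$
is an answer containing $C$.

Each pass in step 5 lowers $\dim G$, so the step ends, and (c) then holds by (5.2). Finally, let $z\in G$ be $\delta_\ell$-clean with $\varphi(z)\in C$. Then $C$ meets $\varphi(\operatorname{aff}G)$, and all the answers cover $z$. By Theorem 1, $z$ remains in the next face. This proves (b). □

**Lemma 5.** At least half of the $T$ rounds of Algorithm D\* have the solution $(\zeta^*,\lambda^*)$.

**Proof:** Apply Lemma 4 to the outermost call. Let $z$ be a vertex of $Q$, and let $\tau=\varphi(z)$. By (b), $F'(\tau)$ is nonempty, so (c) gives $\kappa_L(\tau)\le p$. Together with (a) and $pR\le2^L\varepsilon B=\varepsilon T$, this yields
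$$U(\tau)\le pR+(2L+1)\varepsilon T\le(2L+2)\varepsilon T=\frac T{2(d+1)}.$$
By Lemma 2, every round with a solution other than $(\zeta^*,\lambda^*)$ generates a half-space covering a member of $Z^*$. Since $|Z^*|\le d+1$, there are at most $T/2$ such rounds. □

**Theorem 2.** Let $d\ge1$, let the $a_{hi}$ be arbitrary real numbers, and suppose $\pi\ge0$, $k\ge0$ and $I(j)\neq\emptyset$ for all $j$. Algorithm D\* deterministically gives optimal solutions of $(\bar P_d)$ and $(\bar D_d)$. It uses

- $p\,(d\log q)^{O(d)}$ maximum flows with integer capacities of $(d\log q)^{O(1)}$ bits,
- one maximum flow with real capacities, and
- $pq\,(d\log q)^{O(d)}$ other operations.

All the networks have $O(p)$ nodes and $O(q)$ arcs. The total number of operations is
$$d^{O(d)}\,p\,q^{1+o(1)},$$
where the $o(1)$ term does not depend on $d$. For rational data, all intermediate numbers have polynomial length.

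**Proof:** By Lemma 5, step 1 keeps $(\zeta^*,\lambda^*)$. The restricted problem on the points of its basis has the value $\zeta^*$, and the problem in step 2 is its LP dual. Thus step 2 gives a feasible solution of $(\bar P_d)$ with value $\zeta^*$.

In step 3 we have $\sigma+\lambda^*k=\zeta^*$. Let $f_{ij}$, $f_i$ and $f'_j$ be the multipliers of $u_i-v_j$, $1-u_i$ and $1-v_j$. Comparing coefficients in (3.1) gives
$$\sigma=\sum_if_i+\sum_jf'_j,\qquad\sum_{i\in I(j)}f_{ij}+f'_j\ge\pi_j,\qquad\sum_{j\in J(i)}f_{ij}\le\sum_ha_{hi}\lambda^*_h+f_i.$$
Hence the output of step 3 is feasible for $(\bar D_d)$, with value $\lambda^*k+\sigma=\zeta^*$. Both outputs are optimal by weak duality.

Next we count the operations. Every list whose cells are needed has at most $(L+2)B$ members, and so has $(d\log q)^{O(d)}$ cells. The list $U$ is not stored.

A round solves one LP with $d+1$ variables and $(d\log q)^{O(d)}$ constraints by (F2). It also starts, duplicates or advances a bounded number of copies of SHRINK per cell. There are $T\le2pB$ rounds.

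At level $\ell\ge1$ there are $2^{L-\ell}$ calls of BLOCK. Each makes one halving and, since $\kappa_\ell\le2^\ell B$, at most $2^\ell B$ runs of SHRINK per cell. The intersection test in step 5 is an LP with at most $d+2$ variables. An answer (5.4) comes from a matrix game with at most $2d+3$ rows and a small number of columns. Enumerating its bases takes $(d\log q)^{O(d)}$ operations. Step 2 of Algorithm D\* is solved by enumeration as well. Summing over the levels and using Theorem 1, we obtain the three counts.

If $d\ge\sqrt{\log q}$, then $(\log q)^{O(d)}\le d^{O(d)}$. Otherwise, $(\log q)^{O(d)}\le2^{O(\sqrt{\log q}\,\log\log q)}=q^{o(1)}$. The total now follows from (F1).

Finally, let the data be rational. All shown points have short coordinates, however many rounds precede them. The half-spaces in the lists come from basic solutions of linear systems formed from these points and the input, so they have polynomial length. The same holds for the answers (5.4), which come from basic solutions formed from those half-spaces and points. Each $\Gamma$ is obtained by Gaussian elimination from sums of input columns. An answer affects later computations in SHRINK only through the short vector $\hat g$. Thus lengths do not accumulate. □

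**Corollary 1.** Let $Q\subset[0,1]^p$, $p\ge2$, be defined by $z_a\le z_b$ for the arcs $a\to b$ of any acyclic digraph, and let $q$ be the number of arcs plus $2p$. For arbitrary real $c$, $A$ and $k$ with $d\ge1$ rows, the problem $\max\{cz\mid z\in Q,\ Az\le k\}$ can be solved, or found infeasible, in $d^{O(d)}p\,q^{1+o(1)}$ operations. In the feasible case, a dual optimal solution is obtained as well.

**Proof:** Bipartiteness and the special form of $c$ and $A$ were used only to convert the multipliers in step 3 of Algorithm D\*. In general, $(\lambda^*,f)$ is itself a dual optimal solution.

The condition $k\ge0$ was used only to make $0$ feasible. Any known feasible point can take its place in $(R_Z)$ and in step 2. To find one, add an isolated node whose column in $A$ has the entries $\min(k_h,0)$, and minimize its variable. The point which is 1 on this node and 0 elsewhere is feasible for the new problem. The minimum is zero exactly when the original problem is feasible. □

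## 6. Concluding Remarks

We have shown that the LP relaxation of the OTMP with any fixed number of real capacity constraints is solved exactly in $p\,q^{1+o(1)}$ operations. A subproblem obtained by fixing some tools at 0 or 1 is covered by Corollary 1. Hence the same bound applies to the relaxation at each node of a branch and bound method like that of [11]. Nothing is claimed about the number of nodes.

The result is a worst-case bound, and no numerical experiments have been made. The dependence on $d$ is exponential. When all the data have few bits, the ordinary ellipsoid method on $(\zeta,\lambda)$, combined with [4], is faster.

Three questions remain. The first is whether $d^{O(d)}$ can be replaced by a polynomial while keeping the factor $p\,q^{1+o(1)}$. The second is whether $p$ can be replaced by $\min(m,n)$, as in [2] for one constraint. The third is whether the improvement of [7] for dense graphs extends to $d\ge2$.
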